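# Statistical Efficiency of Learning Plackett-Luce Models and Their Mixtures from Marginal Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized method of moments (GMM) algorithms for rank data replace full rankings by the frequencies of selected partial orders. We determine how much information this loses. Consider the Plackett-Luce model over $m$ alternatives whose weights differ by a factor of at most $\kappa$. Up to absolute constants, optimally weighted GMM based on all ranked top-$l_1$ and $l_2$-way orders has worst-case efficiency

$$\min\Big\{1,\ \frac{\ln l_2}{\ln(m-l_1)}+\frac1\kappa\ln\frac{l_2\,m}{m-l_1}\Big\}$$

relative to maximum likelihood. The same holds when $l_2$-way orders are replaced by choices from at most $l_2$ alternatives. For unrestricted weights and fixed $l_2\ge2$ we also find the leading constant: the efficiency is asymptotic to $2(1+\frac12+\dots+\frac1{l_2-1})/\ln(m-l_1)$. For mixtures, any $q$ events have worst-case efficiency at most $4q/m!$. A logarithmic guarantee returns for balanced mixtures of $k$ separated components with $\kappa\le m$, using $(6k-4)$-way orders.

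## 1 Introduction

Suppose every judge at a wine fair ranks the same hundred bottles, and the organizer publishes tallies instead of ballots. One table records how often each bottle beat each other bottle. A larger one records how often each bottle was the best in each set of four. A third records the judges' top three. How many more judges does a reader of these tables need to match the accuracy of someone who sees the ballots?

GMM algorithms for the Plackett-Luce model [13, 15] and its mixtures are in the reader's position. They count a chosen set of *marginal events* in one pass over the data and then fit the parameter to the counts [2, 17, 19]. Zhao and Xia [19] considered three kinds of events: ranked top-$l$ orders, $l$-way orders, and choice-$l$ orders. They studied which combinations identify a mixture. They also found by simulation that, when full rankings are available, different combinations give different errors and running times.

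Identifiability does not measure this difference. Pairwise comparisons already identify a single Plackett-Luce model, so the value of a larger table lies entirely in the sample size that it saves. This leads to our question.

> *What fraction of the information in a full ranking is guaranteed to survive in the frequencies of top-$l_1$ orders together with $l_2$-way or choice orders?*

There are two difficulties. Events counted on the same ranking are strongly correlated, so the answer involves the inverse of a large covariance matrix. Moreover, the worst case occurs when the weights lie on different scales, so the analysis cannot treat their range as a constant.

### 1.1 Our Contributions

**A single Plackett-Luce model.** We prove the formula in the abstract for all $m,\kappa,l_1,l_2$ (Theorems 1 and 2). The guarantee holds at every parameter and for every linear contrast of the log-weights. Three consequences are as follows.

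- Top-3 orders alone have worst-case efficiency $\Theta(1/(\kappa m))$, whereas pairwise comparisons have $\Theta(1/\min\{\kappa,\ln m\})$.
- With unrestricted weights, pairs keep a fraction $(2+o(1))/\ln m$ of the information, and all choice-2,3,4 orders keep $(11/3+o(1))/\ln m$. Recording complete 4-way orders does not improve the latter constant.
- With unrestricted weights, constant efficiency is possible exactly when $l_2=(m-l_1)^{\Omega(1)}$.

**Mixtures.** For two or more components, constant worst-case efficiency requires $\Omega(m!)$ events of any kind (Theorem 3). Under separation, balance and $\kappa\le m$, the $(6k-4)$-way orders have efficiency $\Omega(1/\min\{\kappa,\ln m\})$ (Theorem 4).

**Algorithms.** For choice orders, the optimal weighting comes from an explicit covariance matrix. A standard one-step estimator then attains the single-model guarantee with one pass over the data (Theorem 5).

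### 1.2 Related Work and Discussions

**Marginal events.** Azari Soufiani et al. [2] developed GMM algorithms that break rankings into pairs, and studied their consistency and their tradeoffs. Zhao et al. [17] used top-3 orders for mixtures, and Zhao and Xia [19] introduced the combinations studied here. The theory for mixtures in [16, 17, 19] concerns identifiability and consistency. Our upper bounds apply to every subfamily of the events and every weighting, including the identity weighting of [19]. Our lower bounds use the whole family with optimal weighting.

**Theoretical results.** The closest results are error bounds for rank breaking. Hajek et al. [5] showed that breaking into pairs is minimax optimal up to logarithmic factors when the weights have bounded range. Khetan and Oh [11] improved the weighting of pairs, and in [12] they studied a hierarchy of more expensive breakings. Zhao and Xia [18] studied composite marginal likelihoods. Han and Xu [6] derived asymptotic distributions for several likelihood-based estimators, including one based on pairs.

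Several of these works allow general comparison designs or give finite-sample bounds, which we do not. Their guarantees, however, depend on the range of the weights. We know of no earlier efficiency bound that is uniform in the weights, or of matching bounds in terms of the size of the events. A classical precursor is the efficiency $3/4$ of the Wilcoxon test relative to the Savage test for two nearly equal exponential populations [4].

**Techniques.** We use the counting-process representation from survival analysis [1], a Hardy-type inequality [8], and the distance formula behind Müntz's theorem [3]. Theorem 4 uses the independence of rankings of disjoint sets, which also underlies the generic identifiability proof in [17].

## 2 Preliminaries

Let $\mathcal A=\{1,\dots,m\}$ and $H_q=1+\frac12+\dots+\frac1q$. For a vector $\theta$, write $\theta(S)=\sum_{i\in S}\theta_i$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants unless stated otherwise. Integrals are over $(0,\infty)$ by default.

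**Definition 1 (Plackett-Luce model and $k$-PL).** Given positive weights $\theta$, defined up to scale, the ranking $i_1\succ\dots\succ i_m$ has probability $\prod_{p}\theta_{i_p}/\theta(\{i_p,\dots,i_m\})$. The *range* of $\theta$ is $\max_{i,j}\theta_i/\theta_j$. A $k$-PL uses weights $\theta^{(r)}$ with probability $\alpha_r>0$, for $r=1,\dots,k$.

We view three kinds of partial orders as events.

- A **top-$l$** order specifies the first $l$ alternatives, in order.
- An **$l$-way** order specifies the relative order of $l$ given alternatives.
- A **choice-$l$** order specifies the best of $l$ given alternatives.

A Plackett-Luce ranking is the order of arrival of independent exponential times $X_i$ with rates $\theta_i$. Let $Y_i(t)=\mathbf 1[X_i\ge t]$ and $Y_A=\prod_{i\in A}Y_i$. Let $S_t=\{i:X_i\ge t\}$ be the set of *survivors*. The martingales $M_i(t)=\mathbf 1[X_i\le t]-\theta_i\min\{t,X_i\}$ satisfy, for bounded predictable $h,h'$ [1],

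$$\mathbb E\Big[\Big(\sum_i\int h_i\,dM_i\Big)\Big(\sum_i\int h'_i\,dM_i\Big)\Big]=\int\mathbb E\sum_i\theta_iY_ih_ih'_i\,dt.\tag{1}$$

Every mean-zero function $g$ of the ranking has the form $\sum_i\int h_i\,dM_i$. Indeed, let $h_i(t)$ be the change in the conditional mean of $g$ if survivor $i$ is the next to arrive. Then $\sum_i\theta_iY_ih_i=0$, and the integral is a telescoping sum.

Finally, for distinct positive $z,\lambda_1,\dots,\lambda_q$, the following formula holds in $L^2(0,\infty)$ [3]:

$$\operatorname{dist}^2\big(e^{-zs},\operatorname{span}\{e^{-\lambda_ps}\}\big)=\frac1{2z}\prod_p\Big(\frac{z-\lambda_p}{z+\lambda_p}\Big)^2.\tag{2}$$

## 3 Efficiency of a Family of Marginal Events

We parameterize by log-weights, together with mixing coefficients when $k\ge2$. For a direction $v$, the *score* $Z$ is the derivative of the log-probability of the ranking along $v$. The Fisher information is $I(v)=\mathbb EZ^2$. For any fixed function $f$ of the ranking, the derivative of $\mathbb Ef$ is $\mathbb E[fZ]$.

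**Definition 2 (Efficiency).** Given a family $\mathcal E$ of events, let $\mathcal F$ be the span of their indicators and the constants. Let $J(v)$ be the squared norm of the $L^2$ projection of $Z$ onto $\mathcal F$. With $0/0=0$,

$$J(v)=\max_{f\in\mathcal F}\frac{(\mathbb E[fZ])^2}{\operatorname{Var}f}.$$

The *efficiency* of $\mathcal E$ at a parameter is the infimum of $J(v)/I(v)$ over $v$ with $I(v)>0$. For $k=1$ and $\kappa\in[1,\infty]$, let $\operatorname{eff}_\kappa(\mathcal E)$ be its infimum over weights of range at most $\kappa$.

After redundant events are deleted, $J$ is the quadratic form $\Gamma^\top\Sigma^{-1}\Gamma$, where $\Gamma$ is the Jacobian of the event probabilities and $\Sigma$ is the covariance of the indicators. When invertible, its inverse is the smallest asymptotic covariance that GMM attains with any weighting [7, 14]. Efficiency $\varepsilon$ therefore means that, for the worst linear contrast, GMM asymptotically needs $1/\varepsilon$ times as many rankings as maximum likelihood.

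Fix $0\le l_1\le m-2$ and $1\le l_2\le m$, and put $d=m-l_1$. The family $\mathcal E^{\rm way}$ consists of all top-$l_1$ and $l_2$-way orders. The family $\mathcal E^{\rm choice}$ consists of all top-$l_1$ orders and all choice-$l$ orders with $l\le l_2$. Its span is contained in that of $\mathcal E^{\rm way}$. The values $l_1=0$ and $l_2=1$ mean that the corresponding events are absent.

For $k=1$, let $\bar v(S)$ be the $\theta$-weighted mean of $v$ on $S$, and define

$$V(S)=\min_c\sum_{i\in S}\theta_i(v_i-c)^2=\sum_{\{i,j\}\subseteq S}\frac{\theta_i\theta_j}{\theta(S)}(v_i-v_j)^2,\qquad V(\emptyset)=0.\tag{3}$$

The first expression shows that $V$ is increasing in $S$. The score has integrands $v_i-\bar v(S_t)$. Let $T$ be the time of the $l_1$-th arrival, with $T=0$ if $l_1=0$. By (1), the information in the ranking and in its top-$l_1$ order are

$$I=\int\mathbb EV(S_t)\,dt,\qquad I^{\rm top}=\mathbb E\int_0^TV(S_t)\,dt.$$

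**Example 1.** Let $\theta=(\epsilon,1,\dots,1)$ and $v=(1,0,\dots,0)$, and let $\epsilon\to0$. Alternative 1 beats exactly $q\ge1$ others with probability about $\epsilon/q$. Every such upset has score about 1, so $I\sim\epsilon H_{m-1}$. By symmetry, the best pairwise statistic is the number of alternatives beaten, which gives $J\sim2\epsilon(m-1)/m$. The ratio is about $0.64$ for $m=10$ and $0.27$ for $m=1000$. Pairs lose information because they weight an upset by its size.

## 4 (In)efficiency for the Plackett-Luce Model

Let

$$\Psi=\min\Big\{1,\ \frac{\ln l_2}{\ln d}+\frac1\kappa\ln\frac{l_2m}{d}\Big\}.$$

We begin with the negative result.

**Theorem 1.** *(a) $\operatorname{eff}_\kappa(\mathcal E^{\rm way})\lesssim\Psi$. (b) If $l_2\ge2$, then $\operatorname{eff}_\infty(\mathcal E^{\rm way})\le2H_{l_2-1}/H_{d-1}$.*

*Proof.* Both parts use one light alternative.

**Lemma 1.** *Let $\theta_1=\epsilon\le1$, let $m'\ge1$ other alternatives have weight 1, and let $v=(1,0,\dots,0)$. Let $\Lambda$ be the set of values $\theta(B)$ with $1\notin B$ and $1\le|B|\le l_2-1$. Then, for $\mathcal E^{\rm way}$,*

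$$I\ge\frac{\epsilon H_{m'}}{(1+\epsilon)(1+\epsilon H_{m'})},\qquad J\le\epsilon\,\mathbb ET+2\epsilon\sum_{\lambda\in\Lambda}\frac1\lambda.$$

*Proof.* We have $V(S)=\epsilon\,\theta(S\setminus\{1\})/\theta(S)$ if $1\in S$, and $V(S)=0$ otherwise. Hence $I^{\rm top}\le\epsilon\,\mathbb ET$. If $X'$ is the last arrival time among the $m'$ unit weights, then

$$(1+\epsilon)I\ge\epsilon\,\mathbb E\min\{X_1,X'\}=\Pr(X_1<X')=1-\prod_{q=1}^{m'}\frac q{q+\epsilon}\ge1-\frac1{1+\epsilon H_{m'}}.$$

To bound $J$, suppose first that $l_1=0$. For $f\in\mathcal F$, the function $\mathbb E[f\mid X_1=t]$ lies in the span of $1$ and the $e^{-\lambda t}$ with $\lambda\in\Lambda$. This is because the arrivals of the other members of an $l_2$-way order form a Markov chain whose exit rates along each path are distinct elements of $\Lambda\cup\{0\}$.

The derivative of $\mathbb Ef$ is $\mathbb E[f(1-\epsilon X_1)]$, and conditioning on $X_1$ does not increase variance. So $J$ is at most the squared norm of the projection of the unit vector $1-\epsilon X_1$ onto that span. By (2), with all exponents shifted by $\epsilon/2$, the squared distance of $e^{-zX_1}$ from the span is

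$$\frac\epsilon{2z+\epsilon}\prod_{\lambda\in\Lambda\cup\{0\}}\Big(\frac{z-\lambda}{z+\lambda+\epsilon}\Big)^2.$$

Multiplying by $\epsilon^2/z^2$ and letting $z\to0$ gives the squared distance of $\epsilon X_1$. Thus

$$J\le1-\prod_{\lambda\in\Lambda}\Big(\frac\lambda{\lambda+\epsilon}\Big)^2\le2\epsilon\sum_{\lambda\in\Lambda}\frac1\lambda.$$

For general $l_1$, condition on the top-$l_1$ order. The remaining alternatives follow a Plackett-Luce model, and each $l_2$-way order becomes impossible or an order on at most $l_2$ of them. Enlarge $\mathcal F$ by allowing a different combination of such orders for each top-$l_1$ order. The projection onto the larger space has squared norm $I^{\rm top}$ plus the expected value of $J$ for the remaining alternatives. The preceding bound applies to the latter. ∎

**(a)** It suffices to treat finite $\kappa$. Take $m'=\lceil d/2\rceil$ and give the other $m-m'-1$ alternatives weight $\rho\ge1$. When $q>d$ alternatives survive, at least $q-m'-1\ge q/6$ of them have weight $\rho$. Hence $\mathbb ET\le(6/\rho)\ln(m/d)$.

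If $l_2=1$, take $\rho=\kappa$ and $\epsilon=1$. Then $I\ge1/4$ and $J\le(6/\kappa)\ln(m/d)$.

If $l_2\ge2$, take $\rho=\lfloor\ln(l_2m/d)/\ln l_2\rfloor$. If $\rho>\kappa$, then $\Psi\ge\ln2$ and there is nothing to prove. Otherwise take $\epsilon=\rho/\kappa$. Now $\mathbb ET\le6\ln l_2$, and $\Lambda$ consists of at most $l_2^2$ positive integers. Therefore $J\lesssim\epsilon\ln l_2$, and

$$\frac JI\lesssim\Big(\frac1{H_{m'}}+\epsilon\Big)\ln l_2\lesssim\frac{\ln l_2}{\ln d}+\frac1\kappa\ln\frac{l_2m}d.$$

**(b)** Take $m'=d-1$ and give the other $l_1$ alternatives weight $\rho$. Then $\mathbb ET\le H_{l_1}/\rho$ and $\sum_\Lambda1/\lambda\le H_{l_2-1}+l_2^2/\rho$. Let $\rho\to\infty$ and $\epsilon\to0$. ∎

The next theorem shows that no weights are substantially worse, even if only choice orders are recorded.

**Theorem 2.** *(a) $\operatorname{eff}_\kappa(\mathcal E^{\rm choice})\gtrsim\Psi$. (b) For fixed $l_2\ge2$, as $d\to\infty$ and uniformly in $l_1$,*

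$$\operatorname{eff}_\infty(\mathcal E^{\rm choice})\ge\frac{2H_{l_2-1}-o(1)}{\ln d}.$$

*Proof.* Fix $\theta$ and $v$. Four steps prepare for the two parts. They show that pairs recover the information up to a constant factor, except where many alternatives of similar weight together outweigh everything lighter. Larger choice sets recover more of this exceptional part.

**Step 1: top orders.** Suppose $\kappa<\infty$ and scale the weights into $[1/\kappa,1]$. Using $c=\bar v(S_s)$ in (3) gives $\mathbb EV(S_{s+t})\le e^{-t/\kappa}\mathbb EV(S_s)$. Integrating over $s$ gives

$$\int_0^t\mathbb EV(S_s)\,ds\ge(1-e^{-t/\kappa})I.$$

Both $\mathbf 1[|S_t|>d]$ and $V(S_t)$ are increasing functions of the independent variables $Y_i(t)$. By Harris's inequality [9] they are nonnegatively correlated, so

$$I^{\rm top}\ge\int\Pr(T\ge t)\,\mathbb EV(S_t)\,dt\ge(1-\mathbb Ee^{-T/\kappa})I\ge\Big(1-\prod_{q=d+1}^m\frac q{q+1/\kappa}\Big)I.$$

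The product is at most $1/(1+(H_m-H_d)/\kappa)$. Hence

$$J\ge I^{\rm top}\gtrsim\min\{1,\kappa^{-1}\ln(m/d)\}\,I.\tag{4}$$

This proves (a) for $l_2=1$. From now on let $l=l_2\ge2$.

**Step 2: pairs.** Let $g=\sum_i\int h_i\,dM_i$ be the projection of $Z$ onto the span of the choice orders alone. Put

$$\omega(s)=\mathbb E\sum_i\theta_iY_i(s)h_i(s)^2,\qquad J_0=\mathbb Eg^2=\int\omega(s)\,ds\le J.$$

For $i,j\in A$ with $|A|\le l$, we have

$$\int Y_A\Big(\frac{dM_j}{\theta_j}-\frac{dM_i}{\theta_i}\Big)=\frac{\mathbf 1[j\text{ is best in }A]}{\theta_j}-\frac{\mathbf 1[i\text{ is best in }A]}{\theta_i}.$$

This function is orthogonal to $g-Z$, so (1) gives

$$\int\mathbb E\big[Y_A\big((h_j-v_j)-(h_i-v_i)\big)\big]\,ds=0.\tag{5}$$

Define

$$F(z)=\int\min\{z,1/s\}\sqrt{\omega(s)}\,ds.$$

The function $F$ is nondecreasing, and $F(\lambda z)\le\lambda F(z)$ for $\lambda\ge1$. Since $F(1/t)=\int\min\{1,1/y\}\sqrt{\omega(ty)}\,dy$, Minkowski's inequality gives

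$$\int F(1/t)^2dt\le\Big(\int\min\{1,1/y\}\,y^{-1/2}dy\Big)^2J_0=16J_0.\tag{6}$$

**Lemma 2.** *If all weights in $S$ are at most $z$, then $V(S)\le F(2z)^2$.*

*Proof.* For distinct $i,j\in S$, put $y=\theta_i+\theta_j$. Equation (5) with $A=\{i,j\}$ and the Cauchy–Schwarz inequality give

$$|v_j-v_i|\le\int ye^{-ys/2}\big(\mathbb E[Y_iY_j(h_j-h_i)^2]\big)^{1/2}ds.$$

Here $ye^{-ys/2}\le\min\{2z,1/s\}$. Apply Minkowski's inequality with the pair weights in (3), and use

$$\sum_{\{i,j\}\subseteq S}\theta_i\theta_jY_iY_j(h_j-h_i)^2\le\theta(S)\sum_i\theta_iY_ih_i^2.\qquad∎$$

**Step 3: locating the rest of the information.** Fix $\beta\in(0,1/4]$ and let $x_u=(1-2\beta)^{-u}$ for $u\in\mathbb Z$. Thus $x_{u+1}\le2x_u$. Divide the alternatives into *classes* $G_u=\{i:x_u\le\theta_i<x_{u+1}\}$, and write $G_{\le u}$, $G_{<u}$, $G_{\ge u}$ for their unions. Set

$$n_u=|G_u|,\qquad D_u=\theta(G_{\le u}),\qquad\mu_u=\bar v(G_{\le u}),\qquad V_u=V(G_{\le u}).$$

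Compare with (6) on the intervals $(1/x_{u+1},1/x_u]$, which have length $2\beta/x_u$, and use Lemma 2. For every $\lambda>0$ this gives

$$\sum_u\frac{F(\lambda x_u)^2}{x_u}\le\frac{8\lambda}\beta J_0,\qquad Q:=\sum_u\frac{V_u}{x_u}\le\frac{32}\beta J_0.\tag{7}$$

Jensen's inequality gives

$$D_u(\mu_u-\mu_{u'})^2\le V_{u'}\qquad(u\le u').\tag{8}$$

The *steepness* of a nonempty class is $R_u=\min\{n_u,D_u/D_{u-1}\}$, where division by zero gives $\infty$. Note that $D_u/D_{u-1}\ge2$ implies $D_u\le4n_ux_u$.

When $S_t\ne\emptyset$, let $u^*$ be the class of the heaviest survivor. Let $U_t$ be the smallest maximizer of $D_ue^{-x_ut/2}$ over $u\le u^*$. Fix $K\ge1/\beta$, and call $(u,t)$ *regular* if $G_u\neq\emptyset$ and $K\le x_ut\le\beta^{-1}\ln R_u$.

**Lemma 3.** *$I\le I^{\rm top}+7KQ+W$, where*

$$W=\mathbb E\int\mathbf 1\big[1\le|S_t|\le d,\ (U_t,t)\text{ regular}\big]\sum_{j\in G_{<U_t}}\theta_jY_j(t)(v_j-\mu_{U_t})^2\,dt.$$

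*Proof.* For $t>T$, bound $V(S_t)$ by taking $c=\mu_{U_t}$ in (3). Suppose a class $u\ge U_t$ has a survivor. The definition of $U_t$ gives $D_u\le e^{x_ut/2}D_{U_t}$. By (8), the class contributes at most

$$2\sum_{j\in G_u}\theta_jY_j(t)\Big((v_j-\mu_u)^2+e^{x_ut/2}\frac{V_u}{D_u}\Big).$$

This has mean at most $2(e^{-x_ut}+e^{-x_ut/2})V_u$. Integrating and summing over $u$ gives $6Q$.

The lighter survivors contribute at most $V_{U_t}$ at time $t$. Times with $x_{U_t}t<K$ therefore contribute at most $KQ$.

It remains to treat irregular $(u,t)$ with $x_ut\ge K$ and $\Pr(U_t=u)>0$. Comparing $u$ with $u-1$ gives $D_u/D_{u-1}\ge e^{\beta x_ut}>2$. Irregularity then forces $n_u<e^{\beta x_ut}\le e^{x_ut/2}$. On the event $U_t=u$, we have $u^*\ge u$ and

$$n_{u^*}x_{u^*}\le D_{u^*}\le D_ue^{(x_{u^*}-x_u)t/2}\le4x_ue^{x_{u^*}t/2}.$$

A union bound over the members of classes satisfying this inequality yields

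$$\Pr(U_t=u)\le\sum_{u'\ge u}\frac{4x_u}{x_{u'}}e^{-x_{u'}t/2}\le\frac2\beta e^{-x_ut/2}.$$

These times contribute at most $4Q/\beta\le4KQ$. Finally, $6+5K\le7K$. ∎

The expected time during which $G_{\ge u}$ has exactly $q\geq1$ survivors is at most $1/(qx_u)$. Consequently,

$$\int\Pr\big(1\le|S_t\cap G_{\ge u}|\le d\big)\,dt\le H_d/x_u.\tag{9}$$

**Step 4: comparing a light alternative with a steep class.**

**Lemma 4.** *Let $R_u\ge2$ and $1\le b\le\min\{l-1,n_u\}$. Let $w:\{0,\dots,b\}\to\mathbb R$ satisfy $w(0)=0$. Let $\psi_u(s)$ be the average of $w(|B\cap S_s|)$ over all $b$-subsets $B$ of $G_u$. For $j\in G_{<u}$, put $\tau_{uj}=\int e^{-\theta_js}\,\mathbb E\psi_u(s)\,ds$. Then*

$$\tau_{uj}(v_j-\mu_u)=\int\mathbb E[Y_jh_j\psi_u]\,ds+\zeta_{uj},\qquad\sum_{j\in G_{<u}}\theta_j\zeta_{uj}^2\le\frac{100\,b^2\|w\|_\infty^2}{R_u}\cdot\frac{F(x_u)^2}{x_u^2}.$$

*Proof.* Fix $B$ and $i\in B$, and write $N=|B\cap S_s|$. The function $Y_jY_iw(N)/N$, taken to be zero when $N=0$, is a linear combination of the monomials $Y_A$ with $\{i,j\}\subseteq A\subseteq B\cup\{j\}$. It may therefore replace $Y_A$ in (5).

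Sum over $i\in B$ and average over $B$. Since $Y_j$ is independent of $\psi_u$, we obtain the stated identity with

$$|\zeta_{uj}|\le\frac{b\|w\|_\infty}{n_u}\sum_{i\in G_u}\int\mathbb E\big[Y_i(|h_i|+|v_i-\mu_u|)\big]\,ds.$$

Write $x=x_u$. By the Cauchy–Schwarz inequality,

$$|\zeta_{uj}|\le\frac{b\|w\|_\infty}{\sqrt{n_ux}}\Big(\int e^{-xs/2}\sqrt{\omega(s)}\,ds+\frac{\sqrt{V_u}}x\Big)\le\frac{5b\|w\|_\infty F(x)}{x\sqrt{n_ux}}.$$

The last step uses $\sqrt{V_u}\le F(4x)\le4F(x)$. To finish, note that $\theta(G_{<u})\le D_u/R_u\le4n_ux/R_u$. ∎

**(a)** Take $\beta=1/4$ and $K=4$. Fix a regular $(u,t)$ and write $x=x_u$, so that $R_u\ge e^{xt/4}>2$. Apply Lemma 4 with

$$b=\min\{l-1,\lfloor e^{xt/16}\rfloor\},\qquad w(1)=\dots=w(b)=1.$$

Put $\sigma=\ln(b+1)/(2x)$. Then

$$\sigma\le t/2,\qquad x\sigma\ge\tfrac12\ln2,\qquad1/\sigma\le\max\{2x/\ln l,\ 32/t\}.$$

For $s\le\sigma$, every member of $G_u$ survives with probability at least $1/(b+1)$, so $\mathbb E\psi_u(s)\ge1/2$. By Jensen's inequality,

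$$\tau_{uj}\ge\tfrac\sigma2e^{-\theta_j\sigma/2}\ge\tfrac\sigma2e^{-\theta_jt/4}.$$

Next, $\mathbb E\psi_u(s)^2\le\min\{1,be^{-xs}\}$, which is at most $e^{-xs/2}$ for $s\ge4\sigma$. Thus $(\mathbb E\psi_u(s)^2)^{1/2}\le5\sigma\min\{1/\sigma,1/s\}$ for all $s$. The Cauchy–Schwarz and Minkowski inequalities give

$$\sum_j\theta_j\Big(\int\mathbb E[Y_jh_j\psi_u]\,ds\Big)^2\le25\sigma^2F(1/\sigma)^2.$$

Since $b^2/R_u\le e^{-xt/8}$ and $F(x)\le xt\,F(1/t)$, Lemma 4 now yields

$$\sum_{j\in G_{<u}}\theta_je^{-\theta_jt/2}(v_j-\mu_u)^2\lesssim F(1/\sigma)^2+e^{-xt/8}F(x)^2\lesssim F(x_u/\ln l)^2+F(1/t)^2.\tag{10}$$

Let $p_u(t)$ be the probability that $U_t=u$ and $|S_t\cap G_{\ge u}|\le d$. This event depends only on the alternatives in $G_{\ge u}$, so it is independent of $Y_j(t)$ for $j\in G_{<u}$. Also $\theta_j\ge x_u/\kappa$ whenever $G_u$ is nonempty. By (10),

$$W\lesssim\sum_u\int p_u(t)e^{-x_ut/(2\kappa)}\big(F(x_u/\ln l)^2+F(1/t)^2\big)\,dt.$$

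We have $\sum_up_u(t)\le1$. By (9), we also have $\int p_u(t)e^{-x_ut/(2\kappa)}dt\le\min\{2\kappa,H_d\}/x_u$. Combining (6), (7), Lemma 3 and $I^{\rm top}\le J$ gives

$$I\lesssim\Big(1+\frac{\min\{\kappa,\ln d\}}{\ln l}\Big)J.$$

Together with (4), this proves (a).

**(b)** Let $b=l-1$ and $\gamma=1/(2H_b)$. By (2), the projection of $e^{-zs}$ onto the span of $e^{-s},\dots,e^{-bs}$ has squared norm

$$\frac1{2z}\Big(1-\prod_{q=1}^b\Big(\frac{q-z}{q+z}\Big)^2\Big)\longrightarrow2H_b\qquad(z\to0).$$

So integration has squared norm $2H_b$ as a functional on this span. Hence there is a polynomial $P$ of degree at most $b$ with

$$P(0)=0,\qquad\int P(e^{-s})\,ds=1,\qquad\int P(e^{-s})^2ds=\gamma.$$

Define $w$ by $P(y)=\sum_qw(q)\binom bqy^q(1-y)^{b-q}$. Then $w(0)=0$.

Fix $\delta\in(0,1/2)$. We claim that for small enough $\beta$ and all large enough $R$, the conditions $n_u\ge R$ and $\theta_j\le x_u/R$ imply

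$$x_u\tau_{uj}\ge1-\delta,\qquad x_u\int\mathbb E\psi_u^2\,ds\le\gamma+\delta.\tag{11}$$

To see this, rescale time so that $x_u=1$, and let $\beta\to0$ and $R\to\infty$. Then $\mathbb Ew(|B\cap S_s|)\to P(e^{-s})$ uniformly in $B$. Two independent random $b$-subsets are disjoint with probability tending to 1, so $\mathbb E\psi_u(s)^2\to P(e^{-s})^2$. Both integrands are dominated by a multiple of $e^{-s}$ that depends only on $l$. This proves the claim.

Fix such a $\beta$. Below, $R\ge\max\{b,3\}$ is taken large in terms of $l,\delta,\beta$ only, and $K=\beta^{-1}\ln R$. Every class that occurs in $W$ then has $R_u\ge R$.

Scan the classes with $R_u\ge R$ from light to heavy. The first is a *leader*. A later class $u$ follows the most recent leader $a$ if $x_u<Rx_a$, and otherwise becomes a leader. Each leader follows itself. For a leader $a$, put

$$L_a=\{j:\theta_j\le x_a/R\},\qquad\Delta_a=\sum_{j\in L_a}\theta_j(v_j-\mu_a)^2.$$

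Suppose $u$ follows $a$. Members of $G_{<u}\setminus L_a$ have weight at least $x_u/R^2$. Dropping the indicator in $W$ shows that they contribute at most $R^2V_u/x_u$. For $L_a$, the bound $\theta(L_a)\le D_a/R$ and (8) give

$$\sum_{j\in L_a}\theta_j(v_j-\mu_u)^2\le(1+\delta)\Delta_a+(1+1/\delta)V_u/R.$$

Apply (9) to $a$ for the first term, covering all its followers at once, and to $u$ for the second. We obtain

$$W\le R^2Q+H_d\Big((1+\delta)\sum_a\frac{\Delta_a}{x_a}+\frac{1+1/\delta}RQ\Big).\tag{12}$$

By (7), the last term in parentheses is at most $\delta J_0$ for large $R$.

Consider $\varphi_a=\sqrt{x_a}\,\psi_a$ in $L^2(\Pr\times ds)$. For leaders $a<a'$, the processes $\psi_a,\psi_{a'}$ are independent, and $|\mathbb E\psi_a(s)|\le b\|w\|_\infty e^{-x_as}$. Therefore

$$|\langle\varphi_a,\varphi_{a'}\rangle|\le b^2\|w\|_\infty^2\sqrt{x_a/x_{a'}}.$$

Consecutive leaders differ by a factor of at least $R$. By (11), for large $R$ every absolute row sum of the Gram matrix of the $\varphi_a$ is at most $\gamma+2\delta$. Hence

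$$\sum_j\theta_j\sum_a\langle Y_jh_j,\varphi_a\rangle^2\le(\gamma+2\delta)J_0.$$

By Lemma 4 and (7), we also have $\sum_ax_a\sum_{j\in L_a}\theta_j\zeta_{aj}^2\le\delta^2J_0$ for large $R$. Multiply the identity in Lemma 4 by $\sqrt{x_a}$, and use (11) and the triangle inequality:

$$(1-\delta)\Big(\sum_a\frac{\Delta_a}{x_a}\Big)^{1/2}\le\big(\sqrt{\gamma+2\delta}+\delta\big)\sqrt{J_0}.$$

With (12) and Lemma 3, this gives $I\le\big(C_{l,\delta}+(\gamma+O(\delta))H_d\big)J$. Let $d\to\infty$ and then $\delta\to0$. ∎

Since the two spans are nested, the theorems combine as follows.

**Corollary 1.** *For both $\mathcal E^{\rm way}$ and $\mathcal E^{\rm choice}$, $\operatorname{eff}_\kappa=\Theta(\Psi)$. For fixed $l_2\ge2$, $\operatorname{eff}_\infty\sim2H_{l_2-1}/\ln(m-l_1)$ as $m-l_1\to\infty$.*

## 5 (In)efficiency for $k$-PL

In a mixture, the noise of one component can hide the signal of another. Without further assumptions, no small family of events prevents this.

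**Theorem 3.** *Let $m\ge3$ and $k\ge2$, and fix positive mixing coefficients. For any family of $q$ events, the infimum of its efficiency over the component weights is at most $4q/m!$.*

*Proof.* Let components $2,\dots,k$ be uniform. Under the uniform distribution, take an orthonormal basis $(f_p)$ of the mean-zero functions in $\mathcal F$. The function $\sum_pf_p^2$ has mean at most $q$.

Pair up the rankings by exchanging their last two alternatives. For some pair $\pi_0,\pi_1$, the two values of $\sum_pf_p^2$ sum to at most $2q$. Thus every $f\in\mathcal F$ satisfies

$$(f(\pi_1)-f(\pi_0))^2\le4q\operatorname{Var}_{\rm unif}f\le\frac{4q}{1-\alpha_1}\operatorname{Var}f.$$

Give component 1 the weights $\rho^{m-2},\dots,\rho,1-\epsilon,\epsilon$ in the order $\pi_0$, and let $v$ increase its last log-weight. As $\rho\to\infty$, this component puts mass $1-\epsilon$ on $\pi_0$ and $\epsilon$ on $\pi_1$. The derivative of the mixture distribution tends to $\nu(\mathbf 1_{\pi_1}-\mathbf 1_{\pi_0})$, where $\nu=\alpha_1\epsilon(1-\epsilon)$.

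The limiting distribution has full support, so $I$ and $J$ converge. Their limits satisfy

$$J\le\frac{4q\nu^2}{1-\alpha_1},\qquad I\ge\frac{\nu^2}{\alpha_1\epsilon+(1-\alpha_1)/m!}.$$

Let $\epsilon\to0$. ∎

Write $p^{(r)}_{ij}$ for the probability of $i\succ j$ in component $r$. Call components $r,s$ *$\delta$-separated* if at least $\delta m$ disjoint pairs satisfy $|p^{(r)}_{ij}-p^{(s)}_{ij}|\ge\delta$.

**Theorem 4.** *For $k\ge2$ and $\delta>0$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $1\le\kappa\le m$. Suppose that all $\alpha_r\ge\delta$, and that the components have range at most $\kappa$ and are pairwise $\delta$-separated. Then the $(6k-4)$-way orders have efficiency at least $c/\min\{\kappa,\ln m\}$.*

*Proof.* Constants may depend on $k$ and $\delta$. Put $L=\min\{\kappa,\ln m\}$. Fix a direction $(\dot\alpha,v^{(1)},\dots,v^{(k)})$. Let $Z_r$ and $I_r$ be the score and information of component $r$ along $v^{(r)}$. Revealing the component can only increase information, so

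$$I\le\sum_r\big(\dot\alpha_r^2/\alpha_r+\alpha_rI_r\big).$$

It suffices to prove $I_r\lesssim LJ$ and $\dot\alpha_r^2\lesssim LJ$ for each $r$.

A *panel* consists of three groups for each $s\ne r$. Each group contains $\lfloor\delta m/(18k)\rfloor$ pairs that separate $r$ from $s$. A chosen pair meets at most two pairs of any matching, so we can greedily build three panels in which all pairs are disjoint.

Any two alternatives both lie outside at least one panel. By the second expression in (3), $V(S)$ is at most the sum of its three values after deleting a panel. Hence the complement $A$ of some panel has information at least $I_r/3$ in component $r$.

By Theorem 2(a), applied to $A$, there is a statistic $f=\sum_{i<j\in A}c_{ij}(\mathbf 1[i\succ j]-p^{(r)}_{ij})$ with

$$\mathbb E_rf^2=1,\qquad(\mathbb E_r[fZ_r])^2\gtrsim I_r/L.$$

We also need a uniform bound on $f$. Write $p=p^{(r)}_{ij}$ and $\bar p=1-p$. The conditional means of $\mathbf 1[X_i<X_j]$ given $X_i$ and given $X_j$ have variances $p\bar p^2/(1+\bar p)$ and $p^2\bar p/(1+p)$. The second-order term in its Hoeffding decomposition [10] therefore has variance

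$$p\bar p\Big(1-\frac p{1+p}-\frac{\bar p}{1+\bar p}\Big)\ge\frac{p\bar p}3\ge\frac1{12\kappa}.$$

These terms are orthogonal to each other and to the first-order terms. Thus $\sum c_{ij}^2\le12\kappa$ and $\|f\|_\infty^2\le6m^3$.

For each group in the chosen panel, associated with $s\ne r$, let $\xi$ be the average over its pairs of

$$\frac{\mathbf 1[i\succ j]-p^{(s)}_{ij}}{p^{(r)}_{ij}-p^{(s)}_{ij}}.$$

Then $|\xi|\le1/\delta$, $\mathbb E_r\xi=1$, $\mathbb E_s\xi=0$ and $\mathbb E_s\xi^2\lesssim1/m$. Let $\chi$ be the product of these $3(k-1)$ statistics.

The factors and $f$ use disjoint alternatives, so they are independent under every Plackett-Luce model. It follows that $\mathbb E_s\chi^2\lesssim m^{-3}$ for $s\ne r$. Therefore $\chi$ and $\chi f$ have bounded second moments under the mixture. Both lie in the span of the $(6k-4)$-way orders.

For $s\ne r$, the means $\mathbb E_s\chi$ and $\mathbb E_s[\chi f]$ are products with three zero factors, so they and their first derivatives vanish. The derivatives of $\mathbb E[\chi f]$ and $\mathbb E\chi$ are therefore

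$$\alpha_r\mathbb E_r[fZ_r]\qquad\text{and}\qquad\dot\alpha_r+\alpha_r\mathbb E_r[\chi Z_r].$$

The first gives $J\gtrsim I_r/L$. The second gives $\dot\alpha_r^2\lesssim J+I_r\lesssim LJ$. ∎

## 6 An Algorithm Attaining the Guarantee

We specialize the standard one-step estimator [14] to $k=1$ and choice orders of size at most $l$, where $l\ge2$. Let $\eta_i=\ln(\theta_i/\theta_1)$ for $i\ge2$, and let $p(\eta)$ be the vector of event probabilities.

The covariance $\Sigma$ is explicit. The probability that $i$ is best in $A$ and $j$ is best in $B$ equals $\theta_i/\theta(A\cup B)$ if $i=j$. Otherwise, conditioning on the first arrival in $A\cup B$ gives

$$\frac{\theta_i\theta_j}{\theta(A\cup B)}\Big(\frac{\mathbf 1[i\notin B]}{\theta(B)}+\frac{\mathbf 1[j\notin A]}{\theta(A)}\Big).$$

The kernel of $\Sigma$ does not depend on $\theta$, because every ranking has positive probability. Redundant events can therefore be deleted in advance.

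**Algorithm 1.** *Input:* $n$ independent rankings. *Output:* an estimate $\hat\eta$.

1. In one pass, compute the event frequencies $\hat p$ and the pairwise frequencies.
2. Set $\tilde\eta_i=\ln(\hat p_{i\succ1}/\hat p_{1\succ i})$, or $0$ if either frequency vanishes.
3. Evaluate $\Gamma$ and $\Sigma$ at $\tilde\eta$, and return $\hat\eta=\tilde\eta+(\Gamma^\top\Sigma^{-1}\Gamma)^{-1}\Gamma^\top\Sigma^{-1}(\hat p-p(\tilde\eta))$.

For fixed $l$, this takes $O(nm^l+m^{3l})$ arithmetic operations.

**Theorem 5.** *For every $\theta$, the limit law of $\sqrt n(\hat\eta-\eta)$ is centered normal. In the positive semidefinite order, its covariance is at most $O(\ln m/\ln l)$ times that of maximum likelihood. For fixed $l$, the factor is at most $(1+o(1))\ln m/(2H_{l-1})$ as $m\to\infty$.*

*Proof.* The matrix $\Gamma^\top\Sigma^{-1}\Gamma$ is invertible by Theorem 2. The delta method gives $\tilde\eta-\eta=O_P(n^{-1/2})$. Expanding $p$ at $\eta$ then gives

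$$\hat\eta-\eta=(\Gamma^\top\Sigma^{-1}\Gamma)^{-1}\Gamma^\top\Sigma^{-1}(\hat p-p(\eta))+o_P(n^{-1/2}).$$

By the central limit theorem, the limit is normal with covariance $(\Gamma^\top\Sigma^{-1}\Gamma)^{-1}$. Apply Theorem 2 with $l_1=0$. ∎

## 7 Conclusions and Future Work

We determined the worst-case statistical cost of reducing Plackett-Luce rankings to top, $l$-way and choice frequencies, up to absolute constants in every regime. For unrestricted weights and fixed $l$, we also determined the leading constant. For mixtures the cost can be factorial in $m$, but it is at most logarithmic under the conditions of Theorem 4.

Two questions remain open. Is Example 1 exactly the worst case for pairs at every $m$? Can the separation assumption in Theorem 4 be removed when the range is bounded?
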